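# Sharp Dependence Conditions for Large-Scale Multiple Testing of Correlations

Claude

*Autonomous unpublished manuscript*

Cai and Liu (2016) proposed two procedures for locating the entries at which two $p\times p$ correlation matrices differ, one calibrated by the normal distribution and one by the bootstrap. They proved asymptotic control of the false discovery rate and proportion when all correlations are at most $\theta<1$ in absolute value, each variable has $O(p^\xi)$ nonnegligible correlations, and $\xi<\min\{(1-\theta)/(1+\theta),1/3\}$. This article finds the critical exponent of each procedure. We keep their fourth-moment identity, weaken their tail and growth conditions, and treat correlations of size $o((\log p)^{-1/2})$ as negligible. With a fixed number of resamples, the bootstrap procedure controls the false discovery proportion for $\xi<1-\theta^2$ and can fail to do so for every larger exponent $\xi>1-\theta^2$. The normal procedure controls it for all $\theta<1$ and $\xi<1$. It can fail if $\theta=1$, if $\xi=1$, or if the negligible correlations have order $(\log p)^{-1/2}$. No eigenvalue condition is imposed, and the correlation matrices may be singular.

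KEY WORDS: Bootstrap; Correlation; False discovery proportion; Multiple testing; Phase transition.

## 1. INTRODUCTION

Searching for correlations that change between two populations is a routine step in studies of gene coexpression and brain connectivity. The search involves a very large number of dependent test statistics. This article asks how much dependence the standard procedures can tolerate.

Let $\boldsymbol X$ and $\boldsymbol Y$ be $p$-dimensional random vectors with correlation matrices $\boldsymbol R_h=(\rho_{ijh})$, $h=1,2$. We observe independent random samples of sizes $n_1\asymp n_2$, put $n=n_1+n_2$, and test the $q=p(p-1)/2$ hypotheses
$$H_{0ij}:\ \rho_{ij1}=\rho_{ij2},\qquad 1\le i<j\le p.$$
The false discovery proportion (FDP) is the fraction of rejections that are erroneous, and the false discovery rate (FDR) is its mean. For a level $0<\alpha<1$, the goal is that, as $(n,p)\to\infty$,
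$$\limsup \mathrm{FDR}\le\alpha,\qquad \mathrm P(\mathrm{FDP}\le\alpha+\varepsilon)\to1\quad\text{for every }\varepsilon>0. \tag{1}$$

For the procedure of Benjamini and Hochberg (1995) and its relatives, (1) is usually derived from a law of large numbers for the null statistics; see Storey, Taylor, and Siegmund (2004) and Delattre and Roquain (2015). When signals are sparse, that law is needed far in the tail. Liu and Shao (2014) established it for $m$ $t$-statistics with correlations at most $\theta$ and $O(m^\xi)$ correlated partners each, provided $\xi<(1-\theta)/(1+\theta)$. They asked when stronger correlation destroys error control. For the present problem, Cai and Liu (2016, Theorem 1) proved (1) for a normal procedure, LCT-N, and a bootstrap procedure, LCT-B, under a similar restriction. We know of no published enlargement of their range.

More recent work treats exactly Gaussian statistics. Dobriban (2026) and Lei (2026) showed that correlation can push the FDR of the Benjamini–Hochberg procedure above $\alpha$. Shang and Guo (2026) bounded the inflation under decaying correlations. Wei (2026) proved that $\mathrm P(\mathrm{FDP}\ge x)\le e\alpha/x$ for two-sided tests under arbitrary correlation. These bounds do not give (1).

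Our results, under the conditions of Section 3, are summarized below.

| | Cai and Liu (2016) | Here (1) holds for | and can fail for |
|---|---|---|---|
| LCT-B, fixed number of resamples | $\xi<\min\{\frac{1-\theta}{1+\theta},\frac13\}$ | $\xi<1-\theta^2$ | $\xi>1-\theta^2$ |
| LCT-N | the same | $\xi<1$ | $\xi=1$ |
| Negligible correlations | $(\log p)^{-2-\gamma}$ | $o((\log p)^{-1/2})$ | order $(\log p)^{-1/2}$ (LCT-N) |

For $\theta=1/2$, for instance, the admissible exponent rises from $1/3$ to $3/4$ for LCT-B and to $1$ for LCT-N. The two procedures separate because the law of large numbers can fail once $\xi>1-\theta^2$. We show that it fails in one direction only: there can be too few null exceedances, but not too many. This makes normal calibration conservative, but it makes the bootstrap underestimate the null tail.

Section 2 recalls the procedures and Section 3 states the main results. Section 4 gives the underlying theorem for Gaussian vectors. Section 5 discusses the sources of the method and the remaining questions. All proofs are in the supplementary materials that follow it.

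## 2. FDR CONTROL PROCEDURE

Both procedures are due to Cai and Liu (2016). Let $\hat\rho_{ijh}$ be the sample correlations, let
$$\hat\kappa_1=\frac1{3p}\sum_{i=1}^p\frac{n_1\sum_k(X_{k,i}-\bar X_i)^4}{\{\sum_k(X_{k,i}-\bar X_i)^2\}^2},$$
and define $\hat\kappa_2$ likewise from the second sample. Let $\tilde\rho_{ijh}$ be the thresholded sample correlations. We use only that $\max|\tilde\rho_{ijh}-\hat\rho_{ijh}|=O_P(\sqrt{\log p/n})$. With $\tilde\rho_{ij}^2=\max_h\tilde\rho_{ijh}^2$, the test statistic and its bootstrap version are
$$T_{ij}=\frac{\hat\rho_{ij1}-\hat\rho_{ij2}}{(1-\tilde\rho_{ij}^2)(\hat\kappa_1/n_1+\hat\kappa_2/n_2)^{1/2}},\qquad
T^*_{ij}=\frac{\hat\rho^*_{ij1}-\hat\rho^*_{ij2}-(\hat\rho_{ij1}-\hat\rho_{ij2})}{\{\sum_h\hat\kappa_h(1-\hat\rho_{ijh}^{*2})^2/n_h\}^{1/2}}.$$
Stars refer to resampling with replacement within each sample. For a fixed number $N$ of independent replications, put
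$$G(t)=2-2\Phi(t),\qquad G^*(t)=\frac1{Nq}\sum_{k=1}^N\sum_{i<j}1\{|T^*_{ij,k}|\ge t\}.$$

Let $R(t)=\#\{i<j:|T_{ij}|\ge t\}$ and $b_p=(4\log p-2\log\log p)^{1/2}$. Define
$$\hat t=\inf\big[\,0\le t\le b_p:\ q\hat G(t)\le\alpha\{R(t)\vee1\}\,\big], \tag{2}$$
where $\hat G=G$ for LCT-N and $\hat G=G^*$ for LCT-B. Let $\mathcal E$ be the event that the set in (2) is nonempty. Outside $\mathcal E$, take $\hat t=2\sqrt{\log p}$. The hypothesis $H_{0ij}$ is rejected if $|T_{ij}|\ge\hat t$.

Write $\mathcal H_0$ for the set of true nulls, $q_0=|\mathcal H_0|$, and $V(t)=\#\{(i,j)\in\mathcal H_0:|T_{ij}|\ge t\}$. Then $\mathrm{FDP}=V(\hat t)/\{R(\hat t)\vee1\}$.

## 3. THEORETICAL PROPERTIES

Let $\mathcal A(k,s)$ be the class of correlation matrices in which every column has at most $s$ entries of absolute value at least $k$.

**(D1)** For some constants $\theta,\xi\in(0,1)$ and $h=1,2$, we have $\max_{i<j}|\rho_{ijh}|\le\theta$ and $\boldsymbol R_h\in\mathcal A(k_p,s_p)$, where $k_p=o((\log p)^{-1/2})$ and $s_p=O(p^\xi)$.

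The statistics are invariant to location and scale, so we take all variables to have mean zero and variance one.

**(D2)** For a constant $\kappa_1$ and all $i,j,k,l$,
$$\mathrm E X_iX_jX_kX_l=\kappa_1(\rho_{ij1}\rho_{kl1}+\rho_{ik1}\rho_{jl1}+\rho_{il1}\rho_{jk1}).$$
The same holds for $\boldsymbol Y$ with $\boldsymbol R_2$ and a constant $\kappa_2$.

**(D3)** There is $B_p\ge\sqrt{\log p}$ such that $\mathrm E\max_iX_i^8+\mathrm E\max_iY_i^8\le B_p^8$ and $B_p^{12}(\log p)^{13}=O(n)$.

Condition (D2) is Condition (C2) of Cai and Liu (2016) and covers elliptical distributions. They also assume exponential tails and $p\le n^r$. With exponential tails, (D3) holds whenever $\log p=O(n^{1/25})$. With $p\le n^r$, it holds if the moments of some order above $\max(8,12r)$ are uniformly bounded.

**Proposition 1.** *Assume (D1)–(D3).*

*(a) We have $\mathrm P\{V(2\sqrt{\log p})=0\}\to1$ and*
$$\sup_{0\le t\le b_p}\frac{V(t)}{qG(t)}\le\frac{q_0}q+o_P(1).$$

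*(b) If $\xi<1-\theta^2$, then, in probability,*
$$\sup_{0\le t\le b_p}\Big|\frac{V(t)}{qG(t)}-\frac{q_0}q\Big|\to0,\qquad \sup_{0\le t\le b_p}\Big|\frac{G^*(t)}{G(t)}-1\Big|\to0.$$

The first theorem describes the FDP of both procedures.

**Theorem 1.** *Assume (D1)–(D3) with $\xi<1-\theta^2$. For both LCT-N and LCT-B,*
$$\mathrm{FDP}=\frac{\alpha q_0}{q}\,1_{\mathcal E}+o_P(1). \tag{3}$$
*In particular, (1) holds.*

This contains Theorem 1 of Cai and Liu (2016) and drops its restriction on the number of alternatives. When $\mathrm P(\mathcal E)\to1$ and $q_0\asymp q$, it also gives the exact limits in their Theorem 2. Normal calibration remains valid much further.

**Theorem 2.** *Assume (D1)–(D3), with any $\theta,\xi\in(0,1)$. For LCT-N, $\mathrm P(\mathrm{FDP}\le\alpha q_0/q+\varepsilon)\to1$ for every $\varepsilon>0$, and so (1) holds. The same is true for the procedure with $\hat G=\max(G^*,G)$.*

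The next theorem shows that these ranges are sharp, even for Gaussian data.

**Theorem 3.** *Each of the following occurs for some sequence of Gaussian populations with $n_1=n_2=p$.*

*(a) Given $\gamma\in(0,1/2]$, all correlations lie in $[0,\gamma]$, both matrices belong to $\mathcal A(2\gamma/\sqrt{\log p},2)$ and to $\mathcal A(k,\gamma p)$ for every $k>0$, and LCT-N satisfies*
$$\liminf \mathrm P(\mathrm{FDP}>\beta)>0\quad\text{for every }\beta<1. \tag{4}$$

*(b) Some correlations equal one, both matrices belong to $\mathcal A(k,\log p)$ for every $k>0$, and LCT-N satisfies (4). The statistic for a pair of identical variables may be defined arbitrarily.*

*(c) Given $\theta\in(0,1)$ and $\xi\in(1-\theta^2,1)$, (D1) holds and LCT-B satisfies $\liminf\mathrm P(\mathrm{FDP}=1)\ge1/(N+1)$.*

*(d) Given the same $\theta$ and $\xi$, (D1) holds, $q_0/q\to1$, and LCT-N satisfies $\mathrm P(\mathcal E,\ \mathrm{FDP}=0)\to1$. Thus (3) fails.*

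## 4. GAUSSIAN CASE

The bound behind Theorem 2 is not specific to correlations. Let $Z_1,\dots,Z_m$ be jointly Gaussian standard normal variables with correlations $r_{ab}$. Suppose that, for constants $c,\vartheta\in(0,1)$ and $D$, a sequence $\eta_m\to0$, and every $a$,

**(G1)** $\#\{b:|r_{ab}|>\eta_m/\log m\}\le m^{1-c}$;

**(G2)** $\#\{b:r_{ab}>\vartheta\}\le D$.

**Theorem 4.** *Under (G1) and (G2), if $u_m\le 1$ and $mu_m\to\infty$, then*
$$\sup_{u_m\le u\le1}\frac{\#\{a:1-\Phi(Z_a)\le u\}}{mu}\le1+o_P(1). \tag{5}$$

No relation between $c$ and $\vartheta$ is required, and the $Z_a$ need not contain any independent noise. For Gaussian mean tests whose errors satisfy (G1) and (G2), the Benjamini–Hochberg procedure therefore has $\mathrm{FDP}\le\alpha+o_P(1)$ whenever its number of rejections tends to infinity in probability.

## 5. DISCUSSION

### 5.1 Relations to Earlier Work

The shortage of exceedances in Theorem 3(c) and (d) is an instance of the freezing transition of Derrida (1981). The closest result to Theorem 4 is the maximal inequality of Wei (2026), which also follows smoothed counts on the logarithmic $p$-value scale up to a first crossing. It bounds the probability of reaching height $h$ by $1/h$ under any correlation. Here that probability must tend to zero for each $h>1$.

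Several proof devices are borrowed. The running-maximum identity is in the spirit of the pathwise Doob inequalities of Acciaio et al. (2013). Conditioning on a few sampled indices in Lemma 2 adapts the pinning idea of Montanari (2008). Lemma 4 combines the regularization of Erdős and Simonovits (1970) with the random-walk argument of Arora, Barak, and Steurer (2015). Lemma 6 uses smooth maxima as in Chernozhukov, Chetverikov, and Kato (2013).

### 5.2 Remaining Questions

We do not settle the boundary $\xi=1-\theta^2$, the behavior of LCT-B beyond it when $N\to\infty$, or neighborhoods of size $p^{1-o(1)}$ that are $o(p)$. Condition (D2) is retained, and the exponents in (D3) are not optimized. The results are asymptotic and come without rates.

## SUPPLEMENTARY MATERIALS: PROOFS

### S.1 Standard Tools

Positive constants $C,c'$ may change from line to line and depend only on fixed parameters. Inequalities are asserted for large $m$ or $p$.

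**(T1)** (Slepian 1962.) Let $Z,Z'$ be independent centered Gaussian vectors with covariances $\Sigma,\Sigma'$, and let $f$ be smooth with derivatives of polynomial growth. Then
$$\mathrm Ef(Z)-\mathrm Ef(Z')=\frac12\int_0^1\sum_{a,b}(\Sigma-\Sigma')_{ab}\,\mathrm E\frac{\partial^2f}{\partial z_a\partial z_b}(\sqrt uZ+\sqrt{1-u}Z')\,du.$$

**(T2)** (Nelson 1973.) For jointly Gaussian standard normal $Z,Z'$ with correlation $\rho\ge0$, and $\gamma>0$,
$$\|\mathrm E\{f(Z)\mid Z'\}\|_{1+\gamma}\le\|f(Z)\|_{1+\rho^2\gamma}.$$
By Hölder's inequality, $\mathrm Ef(Z)f(Z')\le\|f(Z)\|_{1+\rho}^2$.

**(T3)** (Nemirovski's inequality; Dümbgen et al. 2010.) Independent centered vectors $U_k\in\mathbb R^d$ satisfy $\mathrm E\|\sum U_k\|_\infty^2\le C\log(2d)\sum\mathrm E\|U_k\|_\infty^2$.

**(T4)** (Chernozhukov, Chetverikov, and Kato 2015.) The maximum of $d$ jointly Gaussian standard normal variables lies in any given interval of length $\delta$ with probability at most $C\delta\sqrt{\log(2d)}$.

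### S.2 Proof of Theorem 4

Write $Z_a=\langle v_a,g\rangle$, with unit vectors $v_a$ and $g\sim N(0,I_m)$. Let $\partial_a$ denote differentiation in $g$ along $v_a$. Put $\Lambda=\log m$ and $\bar s=\log(1/u_m)$, so that $e^{\bar s}=o(m)$. By decreasing $u_m$ we may assume $\bar s\ge\Lambda/2$.

The function $\ell=-\log(1-\Phi)$ satisfies $\ell'=\phi e^\ell$, $0<\ell''<1$ and $\ell'^2\le C(1+\ell)$. Also $\ell'\ge c'\sqrt\ell$ wherever $\ell$ is bounded away from zero. Each $L_a=\ell(Z_a)$ is standard exponential, and $\Omega=\{\max L_a\le2\Lambda\}$ has probability at least $1-1/m$.

Let $\tau=c/8$. Call a pair *strong*, written $a\sim b$, if $r_{ab}\ge\tau$; this includes $a=b$. Call it *weak* if $|r_{ab}|\le\eta_m/\Lambda$, and *intermediate* otherwise. Define
$$e_a=\frac{e^{L_a}}m,\quad \bar e_a=e_a\wedge m,\quad d_a=\sum_{b\sim a}e_b,\quad d_*=\max_ad_a,\quad \Psi=\sum_ae_ad_a,$$
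and let $J$ be the sum of $\bar e_a\bar e_b$ over ordered intermediate pairs. Note that $\mathrm E(\sum e_a;\Omega)\le2\Lambda$.

The variable $m\bar e_a$ is increasing in $Z_a$, is at most $m^2$, and has mean $1+2\Lambda$. By (T1), $\mathrm E\bar e_a\bar e_b$ increases with $r_{ab}$. Applying (T2) at $\rho=\tau$ and then (G1) gives
$$\mathrm EJ\le m^{-c+4\tau}(1+2\Lambda)^2=m^{-c/2}(1+2\Lambda)^2. \tag{S1}$$

Next let $U\subset\{a:a\sim b\}$ and $x=\sum_U\bar e_a$. The vector $\sum_U\bar e_av_a$ has inner product at least $\tau x$ with $v_b$. Its squared norm is at most $\sum_U\bar e_ad_a+J+\eta_mx^2/\Lambda$. Hence
$$\tau^2x^2/2\le\sum_{a\in U}\bar e_ad_a+J. \tag{S2}$$

**Lemma 1.** *We have $d_*=O_P(1)$ and $\Psi=O_P(1)$.*

*Proof.* The terms of $d_a$ with $L_b\le c\Lambda/2$ sum to at most $m^{-c/2}$. Since $\partial_ad_a=\sum_{b\sim a}r_{ab}\ell'(Z_b)e_b$, it follows that $\partial_a\log d_a\ge c'\sqrt\Lambda$ whenever $d_a\ge2m^{-c/2}$.

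Condition on $g-Z_av_a$ and change variables from $Z_a$ to $\log d_a$. On $\Omega$ we have $e_a\phi(Z_a)=\ell'(Z_a)/m\le C\sqrt\Lambda/m$. Thus, for $f\ge0$ vanishing below $2m^{-c/2}$,
$$\mathrm E\Big\{\sum_ae_af(d_a);\Omega\Big\}\le C\int_0^\infty f(y)\,\frac{dy}y. \tag{S3}$$

Suppose that $\Omega$ holds, $J\le1$, and $d_*>K\ge\sqrt8/\tau$. Apply (S2) to all strong partners of an index attaining $d_*$. Each of $J$ and the sum of the terms with $d_a<\tau^2d_*/8$ is at most $\tau^2d_*^2/8$. The other terms therefore sum to at least $\tau^2d_*^2/4$. As $d_a\le d_*$,
$$\sum_a\frac{e_a}{d_a}1\{d_a\ge\tau^2K/8\}\ge\frac{\tau^2}4.$$
By (S3), (S1) and Markov's inequality, $\mathrm P(d_*>K)\le C/K+o(1)$. Finally, (S3) gives $\mathrm E(\Psi;\Omega,d_*\le K)\le CK+4\Lambda m^{-c/2}$. ∎

The next lemma shows that the mass $\Psi$ cannot concentrate near any one threshold. It is the only place where (G2) is used.

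**Lemma 2.** *In probability, $\Gamma:=\sup_{0\le s\le\bar s}m^{-1}e^s\sum_bd_b1\{L_b\ge s\}\to0$.*

*Proof.* For $s\le c\Lambda/2$ the expression is at most $m^{-c/2}\sum e_a=o_P(1)$, by (G1). For larger $s$ and fixed $w>0$, the terms with $L_b>s+w$ contribute at most $e^{-w}\Psi$. It therefore suffices to show that, for each $w$,
$$\Gamma_w=\sup_{c\Lambda/2\le s\le\bar s}\sum_be_bd_b1\{s\le L_b\le s+w\}=o_P(1).$$

Given $g$, draw $a_0,a_1,\dots$ independently from $\pi_g(b)=e_bd_b/\Psi$. Apply the Gram–Schmidt process to $v_{a_1},v_{a_2},\dots$. Let $\zeta_k$ be the length of the $k$th residual and $\boldsymbol u_k$ its direction, with $\boldsymbol u_k=0$ if $\zeta_k=0$. Bessel's inequality gives $\sum_k\mathrm E\langle\boldsymbol u_k,v_{a_0}\rangle^2\le1$. Fix $k_0\ge2$ and put $H=\sum_{k=2}^{k_0}1/k$. Some $k\in[2,k_0]$ then satisfies
$$k\,\mathrm E\langle\boldsymbol u_k,v_{a_0}\rangle^2\le1/H.$$

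Condition on $a_1,\dots,a_k$ with $\zeta_k>0$, and on the component of $g$ orthogonal to $\boldsymbol u_k$. The remaining coordinate has a density $f=e^{-U}$ proportional to $\phi\,\Psi^{-k}\prod_{i=1}^ke_{a_i}d_{a_i}$. Each $e_bd_b$ is log-convex in $g$, because $\ell$ is convex. Differentiating $\Psi=\sum_{a\sim b}e_ae_b$ twice along $\boldsymbol u_k$ gives
$$U''\le1+k\Psi''/\Psi\le1+2k\sum_b\pi_g(b)\{2\ell'(Z_b)^2+1\}\langle\boldsymbol u_k,v_b\rangle^2.$$
Here $\ell'(Z_b)^2\le C\Lambda+C\sum_a(L_a-2\Lambda)_+$, and the last sum has mean $1/m$. So the right side has unconditional mean at most $2+C\Lambda/H$.

The density $f$ has Gaussian tails, and $U',U''$ grow at most polynomially. The Cauchy–Schwarz inequality and integration by parts give $\sup f\le\int|U'|f\le(\int U''f)^{1/2}$. Under the conditioning, $Z_{a_1}$ is fixed, while $Z_{a_k}$ has slope $\zeta_k$ in the remaining coordinate. With $\zeta=\sqrt{2(1-\vartheta)}/8$, Jensen's inequality therefore yields, for fixed $x>0$,
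$$\mathrm P\big(|Z_{a_k}-Z_{a_1}|\le x/\sqrt\Lambda,\ \zeta_k\ge\zeta\big)\le Cx/\sqrt H+o(1), \tag{S4}$$
where $C$ does not depend on $k_0$.

We now bound the same probability from below. The unit ball of a subspace of dimension at most $k_0$ is covered by $(3/\zeta)^{k_0}$ balls of radius $\zeta$. Unit vectors within $4\zeta$ of each other have inner product above $\vartheta$. By (G2), at most $D(3/\zeta)^{k_0}$ of the $v_b$ lie within $\zeta$ of such a subspace.

On $\Omega'=\{\Gamma_w>\gamma,\ \Psi\le K,\ d_*\le K\}$, some window $\{b:s\le L_b\le s+w\}$ with $c\Lambda/2\le s\le \bar s$ has $\pi_g$-mass at least $\gamma/K$. Each of its points has mass at most $Ke^{\bar s+w}/(m\gamma)=o(1)$. Given such a $g$, with probability at least $(\gamma/K)^2-o(1)$, both $a_1$ and $a_k$ fall in the window and $\zeta_k\ge\zeta$. Values of $Z$ in the window differ by at most $Cw/\sqrt\Lambda$. By (S4),
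$$(\gamma/K)^2\limsup\mathrm P(\Omega')\le Cw/\sqrt H.$$
Let $k_0\to\infty$, and then let $K\to\infty$ using Lemma 1. ∎

*Proof of Theorem 4.* Fix $\varepsilon\in(0,1/4)$. Take a smooth nondecreasing $h$ that vanishes on $(-\infty,0]$, is constant on $[\varepsilon,\infty)$, and has $\int h(x)e^{-x}dx=1$. Its final value lies in $[1,e^\varepsilon]$. For $\varepsilon\le s\le\bar s$, put
$$w_s(z)=e^sh\{\ell(z)-s\},\qquad M(s)=\frac1m\sum_aw_s(Z_a),$$
so that $\mathrm EM(s)=1$. Let $M_0(s)$ be the ratio in (5) at $u=e^{-s}$. Then
$$M_0(s)\le e^s,\qquad M_0(s)\ge e^{-\varepsilon}M(s)\ \ (s\ge\varepsilon),\qquad M_0(s)\le e^\varepsilon M(s-\varepsilon)\ \ (s\ge2\varepsilon). \tag{S5}$$

Let $F$ increase smoothly from $0$ at $1+\varepsilon$ to $1$ at $1+2\varepsilon$, and be constant elsewhere. Put $A_s=F\{\max_{\varepsilon\le\sigma\le s}M(\sigma)\}$ and $A=A_{\bar s}$. By (S5), it suffices to prove $\mathrm EA\to0$.

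*Step 1: a pathwise identity.* The measure $\nu$ defined by $\nu[\varepsilon,s]=A_s$ is carried by $\{s:M(s)\ge1+\varepsilon\}$. Fix $K$, let $\chi_a=1\{d_a\le K\}$, and consider
$$\frac1m\sum_a\chi_a\int\{w_s(Z_a)-1\}\,\nu(ds)=\frac Am\sum_a\chi_a\{w_\varepsilon(Z_a)-1\}+I, \tag{S6}$$
where, by Fubini's theorem,
$$I=\frac1m\sum_a\int_\varepsilon^{\bar s}\chi_a\frac{\partial w_s}{\partial s}(Z_a)(A-A_s)\,ds.$$
The left side of (S6) is always at least $-1$, and it is at least $\varepsilon A$ when $d_*\le K$. The function $w_\varepsilon$ is bounded and Lipschitz, so (T1) and (G1) give $\mathrm{var}\,M(\varepsilon)\le Cm^{-2}\sum|r_{ab}|\to0$. Therefore
$$\varepsilon\,\mathrm EA\le C\,\mathrm P(d_*>K)+\mathrm EI+o(1),$$
with $C$ free of $K$. By Lemma 1, it remains to show $\limsup\mathrm EI\le0$ for each $K$.

*Step 2: integration by parts.* The function $k_s=w_s/\ell'\ge0$ satisfies $-(k_s\phi)'=\phi\,\partial w_s/\partial s$. On every line parallel to $v_a$, $d_a$ is increasing, so $\chi_a$ is the indicator of a lower half-line. The function $A-A_s$ is nonnegative and Lipschitz in $g$. Integration by parts on the half-line thus produces a nonpositive boundary term, and
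$$\mathrm EI\le\frac1m\sum_a\int_\varepsilon^{\bar s}\mathrm E\{\chi_ak_s(Z_a)\,\partial_a(A-A_s)\}\,ds. \tag{S7}$$

For almost every $g$, $\nabla A_s=F'\{M(\sigma)\}\nabla M(\sigma)$, where $\sigma$ maximizes $M$ on $[\varepsilon,s]$. Hence $\nabla A_s=\sqrt\Lambda\sum_by_b(s)v_b$ with
$$0\le y_b(s)\le Cm^{-1}e^\sigma1\{L_b\ge\sigma\}\le C\bar e_b,\qquad \sum_by_b(s)\le C. \tag{S8}$$
The last bound follows from (S5), because $F'\{M(\sigma)\}=0$ unless $M\le1+2\varepsilon$ on $[\varepsilon,s]$. Strong pairs contribute a nonpositive amount to $-\partial_aA_s$. Writing $y_b=y_b(\bar s)$, we obtain
$$\frac{\partial_a(A-A_s)}{\sqrt\Lambda}\le\frac{C\eta_m}\Lambda+C\sum_{b:\,(a,b)\text{ intermediate}}\bar e_b+\sum_{b\sim a}y_b. \tag{S9}$$

*Step 3: the three terms.* The right side of (S9) does not depend on $s$. Put $\lambda_a=m^{-1}\sqrt\Lambda\int_\varepsilon^{\bar s}k_s(Z_a)\,ds$. Since $k_s\le Ce^s1\{\ell\ge s\}/\sqrt\ell$,
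$$\sum_a\mathrm E\lambda_a\le C\Lambda,\qquad \lambda_a\le C(1\wedge e_a)\sqrt{\Lambda/L_a}\;1\{L_a\ge\varepsilon\}.$$
The first two terms of (S9) thus contribute at most $C\eta_m+C\sqrt\Lambda\,\mathrm EJ=o(1)$ to (S7).

The third term contributes $\mathrm E\sum_by_b\sum_{a\sim b}\chi_a\lambda_a$. Indices with $L_a\le c\Lambda/2$ account for at most $C\sqrt\Lambda\,m^{-c/2}$ of this. The others account for at most $C\,\mathrm E\sum_by_bx_b$, where $x_b=\sum_{a\sim b}\chi_a\bar e_a$.

Since $x_b\le d_b$, (S8) and Lemma 2 give $\sum y_bx_b\le C\Gamma=o_P(1)$. By (S2), $\tau^2x_b^2/2\le Kx_b+J$. Hence $\sum y_bx_b\le C(K+\sqrt J)$ is bounded in $L^2$, and its mean tends to zero. ∎

A matching lower bound holds when strong pairs are rarely large together. Define
$$\Theta=\mathrm E\sum_a(1\wedge e_a)\{1\wedge(d_a-e_a)\}.$$

**Lemma 3.** *Under the conditions of Theorem 4, if $\Theta=o(\Lambda^{-1/2})$, then the ratio in (5) tends to one in probability, uniformly on $[u_m,1]$.*

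*Proof.* Repeat the preceding argument with $\chi_a\equiv1$ and
$$A_s=F_0\Big\{\min_{\varepsilon\le\sigma\le s}M(\sigma)\Big\}\,F_1\Big\{\max_{\varepsilon\le\sigma\le\bar s}M(\sigma)\Big\}.$$
Here $F_0$ decreases smoothly from $1$ to $0$ on $[1-2\varepsilon,1-\varepsilon]$, and $F_1$ does so on $[2,3]$. The left side of (S6) is now at most $-\varepsilon A$, and (S7) is an equality.

The gradient of $A_s$ vanishes unless $\max M\le3$. So it has the same form as before, with $|y_b(s)|\le C\bar e_b$ and $\sum_b|y_b(s)|\le C$. In absolute value, weak and intermediate pairs again contribute $o(1)$ to (S7). Strong pairs with $b\ne a$ contribute at most $C\sqrt\Lambda\,\Theta$. The terms with $b=a$ contribute at most
$$Cm^{-1}\sqrt\Lambda\int_\varepsilon^{\bar s}e^ss^{-1/2}ds=o(1).$$
Thus $\mathrm EA\to0$. The factor $F_1$ equals one with probability tending to one, by the preceding proof. Hence $\mathrm P(\min M\le1-2\varepsilon)\to0$, and (S5) completes the proof. ∎

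### S.3 Two Lemmas for Bounding $\Theta$

The first lemma covers the large entries of a sparse correlation matrix by small sets with little overlap.

**Lemma 4.** *Let $(\rho_{ik})\in\mathcal A(k_p,s_p)$ with $k_p\to0$, and fix $\varepsilon\in(0,1)$. For large $p$, there are subsets of $\{1,\dots,p\}$, each of size at most $p^\varepsilon s_p$ and of total size at most $p^{1+2\varepsilon}$, such that every pair $i\ne k$ with $|\rho_{ik}|\ge\varepsilon$ lies in one of them.*

*Proof.* Let $E$ be any nonempty set of such pairs, viewed as edges. Let $e(S)$ count the edges inside $S$, and choose $S$ to maximize $e(S)/|S|^{1+\varepsilon}$. Then $e(S)\ge|S||E|/p^{1+\varepsilon}$. If we delete these edges and repeat, the chosen sets have total size at most $2p^{1+\varepsilon}\log p+p$. It remains to show that $\nu=|S|$ is at most $p^\varepsilon s_p$.

Suppose not, and put $d=e(S)/\nu$. By maximality,
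$$e(U)\le d|U|(|U|/\nu)^\varepsilon\quad\text{for all }U\subset S. \tag{S10}$$
At most $2\nu/K$ vertices have degree above $Kd$ in $S$. Split $S$ into $K$ groups of size at most $2\nu/K$, and apply (S10) to each group together with these vertices. At most $Kd\nu(4/K)^{1+\varepsilon}\le d\nu/2$ edges meet them, for a large integer $K=K(\varepsilon)$. Remove those edges. Let $\boldsymbol P$ be the adjacency matrix of the remaining graph on $S$, divided by $Kd$. Its row sums are at most one.

The matrix $\boldsymbol H=(\rho_{ik}^2)_{i,k\in S}$ is positive semidefinite with trace $\nu$, and $\mathrm{tr}(\boldsymbol{PH})\ge\varepsilon^2\nu/K$. Fix an even $l>4/\varepsilon^2$. Jensen's inequality in an eigenbasis of $\boldsymbol P$ gives $\mathrm{tr}(\boldsymbol P^l\boldsymbol H)\ge(\varepsilon^2/K)^l\nu$. Entries with $|\rho_{ik}|<k_p$ contribute at most $k_p^2\nu$. So some column of $\boldsymbol P^l$ has mass at least $c'$ on at most $s_p$ coordinates. Let $f_j$ be that column of $\boldsymbol P^j$. For $j\le l$,
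$$\|f_j\|_1\le1,\qquad \|f_j\|_2^2\ge\|f_l\|_2^2\ge c'/s_p.$$

Let $U$ be the set on which $f_j$ or $f_{j+1}$ exceeds $y=p^{-\varepsilon/2}/s_p$. Then $|U|\le2p^{-\varepsilon/2}\nu$. By (S10), every subgraph on $U$ has a vertex of degree at most $4dp^{-\varepsilon^2/2}$. Removing such vertices in turn orients the edges with out-degrees at most this number. The norm of a nonnegative matrix is at most the geometric mean of its largest row and column sums. Hence the restriction of $\boldsymbol P$ to $U$ has norm at most $Cp^{-\varepsilon^2/4}$.

Outside $U$, both vectors have Euclidean norm at most $\sqrt y\le Cp^{-\varepsilon/4}\|f_j\|_2$. Consequently
$$\|f_{j+1}\|_2^2=\langle f_{j+1},\boldsymbol Pf_j\rangle\le Cp^{-\varepsilon^2/4}\|f_j\|_2^2.$$
This gives $\|f_l\|_2^2=o(1/p)$, which is impossible because $s_p<\nu\le p$. ∎

The second lemma uses the notation of Section S.2.

**Lemma 5.** *Let $1>\vartheta_1\ge\vartheta_2\ge\vartheta_3>0$ and $c_0\in(0,1)$. Let $\mathcal F_1,\mathcal F_2,\mathcal F_3$ be possibly empty families of subsets of $\{1,\dots,m\}$, called blocks. Suppose that:*

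- *each block of $\mathcal F_j$ has size at most $m^{1-\vartheta_j-c_0}$;*
- *each index lies in at most $D_m$ blocks, where $D_m\ge 1$;*
- *each pair $a\ne b$ with $r_{ab}\ge\tau\wedge\vartheta_3$ lies in a block of some $\mathcal F_j$ for which $r_{ab}\le\vartheta_j$.*

*Then $\Theta\le CD_m^3\Lambda^4m^{-c_0^2/4}$.*

*Proof.* For a block $B$, put $e_B=\sum_{a\in B}e_a$ and
$$\varphi_B=\sum_{a\in B}\{1-\exp(-e_a)\}-\{1-\exp(-e_B)\}.$$
This is the mean of $(Y-1)_+$, where $Y$ is a sum of independent Bernoulli variables with means $1-\exp(-e_a)$. Comparing $(Y-1)_+$ with $Y1\{Y\ge2\}$ gives
$$\varphi_B\asymp\sum_{a\in B}(1\wedge e_a)\{1\wedge(e_B-e_a)\}, \tag{S11}$$
with absolute constants. In particular, $\Theta\le C\sum_B\mathrm E\varphi_B$.

Let $\mathcal Z_j$ be the class of Gaussian vectors with standard normal margins in which every pair $a\neq b$ with $r_{ab}>\vartheta_j$ lies in a block of some $\mathcal F_i$ with $i<j$ and $r_{ab}\le\vartheta_i$. These classes decrease in $j$ and contain $Z$. Put $\Theta_j=\sup_{\mathcal Z_j}\sum_{B\in\mathcal F_j}\mathrm E\varphi_B$.

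First let $Z'$ be equicorrelated at $\vartheta_j$. Let $f$ be the conditional mean of $1\wedge e_a$ given the common factor, so that $\mu=\mathrm Ef=(1+\Lambda)/m$. Take $\gamma=c_0/2$. By (S11), conditional independence and (T2), each $B\in\mathcal F_j$ satisfies
$$\mathrm E\varphi_B(Z')\le C|B|\,\mathrm E\{f(1\wedge|B|f)\}\le C|B|^{1+\gamma}\,\mathrm Ef^{1+\gamma}\le C|B|^{1+\gamma}\mu^{(1+\gamma)/(1+\vartheta_j\gamma)}.$$
The exponent of $\mu$ is at least $1+\gamma(1-\vartheta_j-\gamma)$, and $\sum_B|B|\le mD_m$. The sum over $\mathcal F_j$ is therefore at most $CD_m\Lambda^2m^{-c_0^2/4}$.

Now interpolate by (T1) between any member of $\mathcal Z_j$ and $Z'$. The whole path stays in $\mathcal Z_j$. For distinct $a,b\in B$,
$$0\le\frac{\partial^2\varphi_B}{\partial z_a\partial z_b}=\ell'(z_a)\ell'(z_b)e_ae_b\exp(-e_B)\le C\Lambda(1+e_B)e_ae_b\exp(-e_B).$$
Only pairs with $r_{ab}>\vartheta_j$ contribute positively, and each of them lies in a block $B'$ of an earlier family. For fixed $a\in B\cap B'$, the sum of the last bound over the other $b\in B\cap B'$ is at most $C\Lambda(1\wedge e_a)\{1\wedge(e_{B'}-e_a)\}$. Summing over $a$, $B$ and $B'$, and using (S11), we get
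$$\Theta_j\le CD_m\Lambda^2m^{-c_0^2/4}+CD_m\Lambda\sum_{i<j}\Theta_i.$$
Apply this for $j=1,2,3$. ∎

### S.4 Gaussian Approximation

Put $f_{ijh}(x)=x_ix_j-\rho_{ijh}(x_i^2+x_j^2)/2$ and
$$W_{ij}=\frac{n_1^{-1}\sum_kf_{ij1}(\boldsymbol X_k)-n_2^{-1}\sum_kf_{ij2}(\boldsymbol Y_k)}{\{\sum_h\kappa_h(1-\rho_{ijh}^2)^2/n_h\}^{1/2}}.$$
From now on, $Z=(Z_{ij})$ is a centered Gaussian vector with the covariances $r_{ij,kl}$ of $W$.

To compute them, fix a population and suppress $h$. Write $\rho_{ij}=\langle x_i,x_j\rangle$ with unit vectors $x_i$, and set
$$Q_{ij}=\frac{x_ix_j'+x_jx_i'-\rho_{ij}(x_ix_i'+x_jx_j')}{\sqrt2\,(1-\rho_{ij}^2)}=\frac{y_+y_+'-y_-y_-'}{\sqrt2},$$
where $y_\pm$ are the orthogonal unit vectors along $x_i\pm x_j$. These matrices have trace zero, so (D2) gives
$$\mathrm{cov}(f_{ij},f_{kl})=\kappa(1-\rho_{ij}^2)(1-\rho_{kl}^2)\,\mathrm{tr}(Q_{ij}Q_{kl}).$$
Thus $\mathrm{var}\,Z_{ij}=1$ and, by the Cauchy–Schwarz inequality,
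$$|r_{ij,kl}|\le\max_h|\mathrm{tr}(Q_{ijh}Q_{klh})|. \tag{S12}$$

For a deterministic set $\mathcal I$ of pairs, write $\mathcal N_z(t)=\#\{a\in\mathcal I:|z_a|\ge t\}$. Let $\delta=(\log p)^{-2/3}$.

**Lemma 6.** *Assume (D2) and (D3). Let $\mathcal I\subset\mathcal H_0$, with $|\rho_{ijh}|\le\theta$ on $\mathcal I$, and fix $\varepsilon>0$. Uniformly over collections of at most $(\log p)^2$ thresholds $t_j\in[\delta,3\sqrt{\log p}]$ and levels $x_j\ge1/2$,*
$$\mathrm P\{\mathcal N_T(t_j)\ge(1+\varepsilon)x_j\text{ for some }j\}\le\mathrm P\{\mathcal N_Z(t_j-\delta)\ge x_j\text{ for some }j\}+o(1).$$
*One may interchange $T$ and $Z$, and one may replace "some" by "all" on both sides. The same statements hold for $T^*$, conditionally on the data and with error $o_P(1)$, without requiring $\mathcal I\subset\mathcal H_0$.*

*Proof.* By (T3), the sample moments of degree $k\le4$ are uniformly within $O_P(B_p^k\sqrt{\log p/n})$ of their population values. Applying (T3) conditionally gives the same for a resample.

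Put $\Delta=B_p^2\sqrt{\log p/n}$. By Taylor expansion, $\hat\kappa_h=\kappa_h+O_P(B_p^2\Delta)$. Likewise, $\hat\rho_{ijh}-\rho_{ijh}$ and $\hat\rho^*_{ijh}-\rho_{ijh}$ equal the sample and resample means of $f_{ijh}$, up to a uniform error $O_P(\Delta^2)$. Hence, uniformly on $\mathcal I$,
$$T_{ij}=\{1+O_P(B_p^2\Delta)\}\{W_{ij}+O_P(\sqrt n\Delta^2)\}.$$
The same holds for $T^*$ and $W^*$, the resampled version of $W$ minus $W$. At thresholds up to $3\sqrt{\log p}$, these errors amount to a shift of $O_P(B_p^4\log p/\sqrt n)=o_P(\delta)$.

Let $\psi(x)=1/(1+e^{-x})$, $\lambda=(\log p)^2$, and
$$S_j(z)=\sum_{a\in\mathcal I}\sum_\pm\psi\{\lambda(\pm z_a-t_j+\delta/2)\}.$$
Since $q\psi(-\lambda\delta/4)\to0$, we have, uniformly in $z$,
$$\mathcal N_z(t_j-\delta/4)-o(1)\le S_j(z)\le\mathcal N_z(t_j-3\delta/4)+o(1).$$
It therefore suffices to compare the laws of $\max_j\log(S_j/x_j)$ under $W$ and $Z$, allowing an arbitrarily small fixed shift, and to do the same for the minimum.

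Replace the maximum by $\beta^{-1}\log\sum_j(S_j/x_j)^\beta$, with $\beta=(\log\log p)^2$. This changes it by $o(1)$. For the minimum, use $-\beta$. Compose the result with a fixed smooth step function to obtain a function $F(z)$. As $|\psi^{(k)}|\le\psi$ for $k\le3$, the chain rule shows that the absolute values of all $k$th-order partial derivatives of $F$ sum to at most $C(\beta\lambda)^k$.

Replace the $n$ independent summands of $W$, one at a time, by Gaussian vectors with the same covariances. The sup-norm of each summand, original or Gaussian, has third moment at most $CB_p^6n^{-3/2}$. Taylor's formula and (D3) give
$$|\mathrm EF(W)-\mathrm EF(Z)|\le C(\beta\lambda)^3B_p^6/\sqrt n\to0.$$

For $W^*$, the replacement is made conditionally, with an error of the same order in probability. Its conditional covariances are uniformly within $O_P(B_p^2\Delta)$ of those of $Z$. By (T1), this adds an error $O_P(\beta^2\lambda^2B_p^2\Delta)=o_P(1)$. ∎

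### S.5 Proofs of Proposition 1 and Theorems 1 and 2

*Proof of Proposition 1.*

*Step 1: the Gaussian upper bound.* If all correlations between $\{i,j\}$ and $\{k,l\}$ are below $k_p$ in absolute value in both populations, then (S12) gives $|r_{ij,kl}|\le Ck_p^2=o(1/\log p)$. For each $(i,j)$, only $O(p^{1+\xi})$ pairs $(k,l)$ are excluded. So (G1) holds with $c=(1-\xi)/3$ whenever $m\asymp q$.

Suppose that $|\mathrm{tr}(Q_{ij}Q_{kl})|>\vartheta$ in one population. Then $Q_{kl}$ is within $\sqrt{2(1-\vartheta)}$ of $Q_{ij}$ or $-Q_{ij}$ in Frobenius norm. Both $x_k$ and $x_l$ have the form $\sqrt2Q_{kl}y$ with $\|y\|=1$. They therefore lie within $2\sqrt{1-\vartheta}$ of the unit disk in the plane spanned by $x_i$ and $x_j$. Distinct vectors $x_k$ are at least $\sqrt{2(1-\theta)}$ apart. If $\vartheta=\vartheta(\theta)$ is close enough to one, only boundedly many of them can be so near that disk. This proves (G2).

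Given $\mathcal I$, append independent normal variables to $(Z_a)_{a\in\mathcal I}$ to reach length $m=\max(|\mathcal I|,\lceil\varepsilon q\rceil)$. Apply Theorem 4 to this vector and to its negative, noting that $qG(b_p+2\delta)\asymp\sqrt{\log p}$. Since $\varepsilon$ is arbitrary,
$$\sup_{0\le t\le b_p+2\delta}\frac{\mathcal N_Z(t)}{qG(t)}\le\frac{|\mathcal I|}q+o_P(1). \tag{S13}$$

*Step 2: the Gaussian lower bound.* Let $\xi<1-\theta^2$ and $c_0=(1-\theta^2-\xi)/4$, and fix a small $\varepsilon>0$. Take the sets given by Lemma 4 for both populations, together with all singletons. Their sizes are at most $p^{\xi+2\varepsilon}$.

Discard the $o(p)$ variables that lie in more than $p^{3\varepsilon}$ sets, and remove them from every set. For the remaining variables, write $i\approx k$ if they share a set. Each has at most $p^{\xi+5\varepsilon}$ partners, and $i\not\approx k$ implies $|\rho_{ikh}|<\varepsilon$.

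Call a pair $(i,j)$ of remaining variables *typical* if $\max_h|\rho_{ijh}|<k_p$ and $i,j$ have at most $p^{2\xi-1+11\varepsilon}$ common partners. The numbers of common partners sum to at most $p^{1+2\xi+10\varepsilon}$. Hence the number of typical pairs is $m=q\{1-o(1)\}$. For two typical pairs, in each population,
$$\mathrm{tr}(Q_{ij}Q_{kl})=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}+o(1).$$

Suppose that two distinct typical pairs have $r=r_{ij,kl}\ge3\varepsilon$. By (S12), after relabeling, one of three cases occurs. In each, a block consists of the typical unordered pairs of the stated form.

1. We have $i=k$, and $j,l$ share a set $S$. Then $r\le\theta+\varepsilon$. Both pairs lie in the block $\{i\}\times S$, of size at most $p^{\xi+2\varepsilon}$.

2. The four indices are distinct, $i,k\in S_1$ and $j,l\in S_2$, but $i\not\approx l$ or $j\not\approx k$. Then $r\le\theta^2+2\varepsilon$. Both pairs lie in the block $S_1\times S_2$, of size at most $p^{2\xi+4\varepsilon}$.

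3. The four indices are distinct, with $i,k\in S_1$, $j,l\in S_2$, $i,l\in S_3$ and $j,k\in S_4$. Then $r\le2\theta^2+\varepsilon$. Both pairs lie in the block
$$\{(S_1\cap S_3)\times(S_2\cap S_4)\}\cup\{(S_1\cap S_4)\times(S_2\cap S_3)\}.$$
Each intersection consists of common partners of $k,l$ or of $i,j$. So the block has size at most $2p^{4\xi-2+22\varepsilon}$.

If $\theta^2\ge1/2$, then $\xi<1/2$. For small $\varepsilon$, typical pairs then have no common partners, and case 3 does not occur.

Form three families from the blocks that arise in this way. Each pair lies in at most $D_m=Cp^{12\varepsilon}$ blocks. As $m\asymp p^2$, the size requirements of Lemma 5 hold for small $\varepsilon$, because
$$\xi/2\le1-\theta-2c_0,\qquad \xi=1-\theta^2-4c_0,\qquad 2\xi-1=1-2\theta^2-8c_0.$$
Order the families by their correlation bounds. Take $\varepsilon$ so small that also $3\varepsilon<\tau\wedge\theta^2$ and $36\varepsilon<c_0^2/2$. Lemma 5 then shows that $\Theta$ is at most a negative power of $p$.

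By Lemma 3, applied to $Z$ and $-Z$, the number of typical pairs with $|Z_{ij}|\ge t$ is $\{1+o_P(1)\}qG(t)$, uniformly on $[0,b_p+2\delta]$. Subtracting the bound (S13) for the complement of $\mathcal I$ gives, for every $\mathcal I$,
$$\sup_{0\le t\le b_p+2\delta}\Big|\frac{\mathcal N_Z(t)}{qG(t)}-\frac{|\mathcal I|}q\Big|=o_P(1). \tag{S14}$$

*Step 3: transfer.* Apply Lemma 6 on the grid $t_j=j\delta$, with $x_j$ proportional to $qG(t_j)$. Use "some" for upper bounds and "all" for lower bounds. The counts are monotone in $t$, and a shift of $O(\delta)$ changes $G(t)$ by a factor $1+o(1)$. Hence (S13), and (S14) when $\xi<1-\theta^2$, hold on $[0,b_p]$ for $T$ with $\mathcal I=\mathcal H_0$. They also hold for each of the $N$ copies of $T^*$ with $\mathcal I$ the set of all pairs.

Finally, Lemma 6 with one threshold, $x_1=1/2$ and $\varepsilon=1$ gives
$$\mathrm P\{V(2\sqrt{\log p})\ge1\}\le qG(2\sqrt{\log p}-\delta)+o(1)\to0.\qquad∎$$

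*Proof of Theorems 1 and 2.* By Proposition 1(a), $\mathrm P(\mathcal E^c,\ \mathrm{FDP}>0)\to0$. Fix $0<\varepsilon<1-\alpha$. In both theorems, $\hat G\ge(1-\varepsilon)G$ on $[0,b_p]$ with probability tending to one. On $\mathcal E$, approach $\hat t$ from within the set in (2). Since $G$ is continuous and $R$ is nonincreasing,
$$(1-\varepsilon)qG(\hat t)\le\alpha\{R(\hat t)\vee1\}. \tag{S15}$$
Together with Proposition 1(a), this proves the FDP bound in Theorem 2.

In Theorem 1, we also have $\hat G\le(1+\varepsilon)G$ with probability tending to one. By (S15), $\hat t>0$. Every $t<\hat t$ violates the inequality in (2), so $(1+\varepsilon)qG(\hat t)\ge\alpha\{R(\hat t)\vee1\}$. Proposition 1(b) now gives (3). The FDR statements follow because the FDP is bounded. ∎

### S.6 Proof of Theorem 3

Conditions (D2) and (D3) hold for Gaussian populations with $n_1=n_2=p$. In each example, we reserve $q_1$ disjoint pairs of variables, independent of each other and of all other variables. They have correlation zero in the first population and a fixed positive correlation in the second: $\gamma$ in (a), $1/2$ in (b), and $\theta$ in (d). The other variables have the same law in both populations, and we may represent $Z_{ij}=\mathrm{tr}(Q_{ij}\boldsymbol G)$ for their pairs, where $\boldsymbol G$ has independent standard normal entries.

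There are exactly $q_1$ alternatives. By the moment bounds in the proof of Lemma 6, their statistics all exceed $b_p$ in absolute value with probability tending to one. In (a), (b) and (d), define $t_0$ by $qG(t_0)=\alpha q_1$. Our choices of $q_1$ give $t_0\le b_p$. So, with probability tending to one, $\mathcal E$ holds for LCT-N, $\hat t\le t_0$, and
$$\mathrm{FDP}\ge\frac{V(t_0)}{V(t_0)+q_1}.$$
For (4), it thus suffices to show $\liminf\mathrm P\{V(t_0)\ge Kq_1\}>0$ for every integer $K\ge1$.

**(a)** Take $q_1=\lfloor p/4\rfloor$, so that $t_0^2\sim2\log p$. Let $\lfloor\gamma p\rfloor$ unreserved variables be equicorrelated at $\rho=\gamma/\sqrt{\log p}$, and let the rest be independent. Let $\mathcal I$ be the set of pairs in this block.

Write $x_i=\sqrt\rho\,f+\sqrt{1-\rho}\,f_i$ with orthonormal $f,f_i$, and put $U=f'\boldsymbol Gf$. From the formula for $Q_{ij}$, each $Z_{ij}$ has correlation $a=\sqrt2\rho/(1+\rho)$ with $U$. Disjoint pairs have correlation $a^2$, and pairs sharing one index have correlation $o(1)$. Given $U$, the statistics of disjoint pairs are therefore independent.

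Since $at_0\to2\gamma$, uniformly for $u$ in bounded sets,
$$\mathrm P(Z_{ij}\ge t_0+\delta\mid U=u)\sim\tfrac12G(t_0)\exp(2\gamma u-2\gamma^2).$$
The number of these exceedances has conditional mean of order $e^{2\gamma u}q_1$. Two overlapping pairs both exceed with conditional probability at most $p^{-2+o(1)}$, by the tail bound for their sum. So the conditional variance is at most $p^{1+o(1)}$.

Restrict $U$ to $[u_0,u_0+1]$, with $u_0$ large and fixed. Chebyshev's inequality gives $\liminf\mathrm P\{\mathcal N_Z(t_0+\delta)\ge2Kq_1\}>0$. Lemma 6 then gives the required bound for $V(t_0)$.

**(b)** Let $w=\lfloor\log p\rfloor$ and $q_1=w^2$. Form $\lfloor p/(2w)\rfloor$ independent groups, each consisting of $w$ identical variables, and let the other unreserved variables be independent. Choose one representative from each group, and let $\mathcal I$ be the set of pairs of representatives.

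The corresponding $Z_{ij}$ are independent, and $\mathcal N_Z(t_0+\delta)$ converges in law to a Poisson variable with mean $\alpha/4$. By Lemma 6, $\liminf\mathrm P\{\mathcal N_T(t_0)\ge K\}>0$. Each such exceedance is shared by $w^2=q_1$ null pairs.

**(c) and (d)** Take $q_1=0$ in (c) and $q_1=\lfloor\log p\rfloor$ in (d). Split the unreserved variables into independent blocks of size $\lceil p^\xi\rceil$, the last possibly smaller, each equicorrelated at $\theta$. In block $I$, write $x_i=\sqrt\theta f_I+\sqrt{1-\theta}f_i$, with all $f_I,f_i$ orthonormal.

For $i\in I$ and $j\in I'\ne I$, the variable $Z_{ij}$ has correlation $\theta$ with the standard normal variable
$$U_{II'}=(f_I'\boldsymbol Gf_{I'}+f_{I'}'\boldsymbol Gf_I)/\sqrt2.$$
With probability tending to one, all $|U_{II'}|$ are at most $y=2\sqrt{(1-\xi)\log p}$. Let $t_1=(2-c_1)\sqrt{\log p}$. Since $1-\xi<\theta^2$, a small fixed $c_1>0$ gives
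$$\mathrm P(|Z_{ij}|\ge t_1,\ |U_{II'}|\le y)\le G(t_1)\,\Phi\Big(\frac{y-\theta t_1}{\sqrt{1-\theta^2}}\Big)=o(p^{-2}).$$
There are $O(p^{1+\xi})$ other null pairs, and $p^{1+\xi}G(t_1)\to0$ for small $c_1$. By the union bound and Lemma 6,
$$\mathrm P\{V(t_1+\delta)=0\}\to1. \tag{S16}$$

In (c), all hypotheses are true. Let $M=\max|T_{ij}|$ and $M_k^*=\max|T^*_{ij,k}|$. By Lemma 6 and (T4), the distribution function of $M$ and the conditional distribution function of each $M_k^*$ are uniformly within $o_P(1)$ of the continuous distribution function of $\max|Z_{ij}|$. The resamples are conditionally independent, so
$$\mathrm P\Big(M>\max_kM_k^*\Big)\to\frac1{N+1}.$$
On this event, $G^*(M)=0$. By (S16), $M\le b_p$ with probability tending to one. When both occur, $\hat t\le M$ for LCT-B and $\mathrm{FDP}=1$.

In (d), we already know that $\mathrm P(\mathcal E)\to1$. On $\mathcal E$, the definition of LCT-N and Proposition 1(a) give
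$$qG(\hat t)\le\alpha\big[q_1+\{1+o_P(1)\}qG(\hat t)\big].$$
Hence $qG(\hat t)=O_P(\log p)$, and $\hat t>t_1+\delta$ with probability tending to one. By (S16), $\mathrm P(\mathrm{FDP}=0)\to1$. ∎
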